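# The Length of the Support Vector Machine Path on Noisy Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the breakpoints of the regularization path of the linear support vector machine when $n$ arbitrary points of the unit ball of $\mathbb R^d$ are perturbed by Gaussian noise of standard deviation $\sigma$. This number is exponential in the worst case, but has long been observed to be linear in $n$. We prove that its mean is $(c+o(1))n$ and compute $c$. The constant is an average over a determinantal point process, which is also the limit law of the support vectors on the margin. We then determine how large $c$ can be. Once $n$ exceeds a fixed power of $1/\sigma$, the mean number of breakpoints is $O(n\min\{\sqrt{d/\sigma},\,\sigma^{-3/4}\})$. Both regimes are attained, up to logarithms of $1/\sigma$.

## 1 Introduction and main results

### 1.1 Introduction

Tuning a regularized classifier requires solving it for many values of the penalty. For the support vector machine (SVM), Hastie, Rosset, Tibshirani and Zhu [9] showed that the solution is piecewise linear in the inverse penalty, and gave an algorithm that computes the whole path with one step per breakpoint. In their experiments the number of steps was a small multiple of the sample size. No such bound holds for all inputs: Gärtner, Jaggi and Maria [6] built data sets with exponentially many breakpoints. This leaves open whether the linear behavior can be proved for noisy data, and with which constant.

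Smoothed analysis [16] is a natural setting for this question. Li and Singer [12] proved a polynomial smoothed bound for the Lasso path and proposed the SVM as a next case. Sharma [15] recently bounded the mean length of the Lasso path by applying Rice's formula to one removed column at a time. The closest large-sample result is due to Portnoy [14], who showed that regression quantiles in fixed dimension have $O_P(n\log n)$ breakpoints. For the SVM we know of no published bound of order $n$.

We prove an exact linear law for the SVM and find the sharp order of its constant. A breakpoint is a zero of a system of random equations, and we count these zeros with the Kac-Rice formula. To evaluate it we condition on the projections of the samples on the candidate classifier, which makes the tangential part of the gradient Gaussian. This technique is taken from the analysis of smooth random landscapes by Ge and Ma [7] and by Maillard, Ben Arous and Biroli [13]. Kac-Rice formulas for the active equations of a nonsmooth risk also appear in [18], and an unpenalized ancestor of our formula is the exact density of regression quantiles [11].

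### 1.2 Main results

We multiply each feature vector by its label and call the result $x_i$. Throughout the paper,
$$x_i=\bar x_i+\sigma g_i\in\mathbb R^d,\qquad |\bar x_i|\le 1,\qquad d\ge2,\qquad 0<\sigma\le d^{-1/2},$$
where the centers $\bar x_1,\dots,\bar x_n$ are arbitrary and the $g_i$ are independent standard Gaussian vectors. The bounds on $\bar x_i$ and $\sigma$ can always be met by rescaling. The SVM without intercept is
$$\hat w(\lambda)=\arg\min_{w\in\mathbb R^d}\ \frac1n\sum_{i=1}^n(1-\langle x_i,w\rangle)_++\frac\lambda2|w|^2 .$$
A *breakpoint* is a value $\lambda>0$ at which the vector of signs of $\langle x_i,\hat w(\lambda)\rangle-1$, in $\{-1,0,1\}^n$, is not locally constant. We write $N$ for the number of breakpoints in $(0,\infty)$. The letters $C,c$ denote positive absolute constants that may change from line to line.

For a finite set $\mathcal X\subset\mathbb R^d$, let $G(\mathcal X)$ be its Gram determinant, with $G(\emptyset)=1$, and let $P^\perp_{\mathcal X}$ be the projection orthogonal to its span. Let $\nu$ be a finite measure with finite second moment matrix $M=\int xx^\top\nu(dx)$. The determinantal process $\mathrm{DPP}(\nu)$ is the random set $\mathcal X$ defined by
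$$\mathbb E F(\mathcal X)=\frac1{\det(I+M)}\sum_{k=0}^d\frac1{k!}\int (FG)(\{x_1,\dots,x_k\})\,\nu(dx_1)\cdots\nu(dx_k).\tag{1}$$
The normalization follows from the Cauchy-Binet formula.

**Theorem 1 (The linear law).** *Fix $d$ and $\sigma$, and assume that the empirical law of the centers converges weakly to $\mu$. Define:*

- *$p$, the density of $\mu*\mathcal N(0,\sigma^2I)$;*
- *$w_\lambda$, the minimizer of $\int(1-\langle x,w\rangle)_+\,p(x)dx+\lambda|w|^2/2$;*
- *$\nu_w$, the measure with surface density $p(x)/|w|$ on the hyperplane $\{\langle x,w\rangle=1\}$, with $\nu_0=0$;*
- *$\mathcal X_\lambda\sim\mathrm{DPP}(\nu_{w_\lambda}/\lambda)$.*

*Then*
$$\lim_{n\to\infty}\frac{\mathbb E N}{n}=c(\mu,\sigma):=\int_0^\infty R(\lambda)\frac{d\lambda}\lambda,\qquad R(\lambda):=2\,\mathbb E\int\big|\langle x,P^\perp_{\mathcal X_\lambda}w_\lambda\rangle\big|\,\nu_{w_\lambda}(dx).$$
*The constant is finite, and it is positive if and only if $\mu$ has nonzero mean. The same limit holds when the centers are drawn independently from $\mu$.*

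The process $\mathcal X_\lambda$ has a direct meaning.

**Theorem 2 (The support vectors on the margin).** *In the setting of Theorem 1, assume that $\mu$ has nonzero mean. Draw $\lambda$ from any density on $(0,\infty)$, independently of the data. Then $\{x_i:\langle x_i,\hat w(\lambda)\rangle=1\}$ converges in law to $\mathcal X_\lambda$.*

Our last result gives the worst case over the centers. Set
$$\kappa(d,\sigma):=\min\{\sqrt{d/\sigma},\ \sigma^{-3/4}\}.$$

**Theorem 3 (The smoothed complexity for large samples).** *There are absolute constants $C_0,\sigma_0>0$ with the following properties.*

*(i) If $n\ge\sigma^{-C_0}$, then $\mathbb EN\le C_0\,n\,\kappa(d,\sigma)$ for every choice of the centers.*

*(ii) If $\sigma\le\sigma_0$ and $2\ln(1/\sigma)\le d\le\sigma^{-1}\ln^{-C_0}(1/\sigma)$, then some law $\mu$ on the unit ball satisfies*
$$c(\mu,\sigma)\ge\kappa(d,\sigma)\,\ln^{-C_0}(1/\sigma).$$

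In particular, the largest constant over all laws and all dimensions is $\sigma^{-3/4}$, up to logarithms.

**A note on the exponent 3/4.** Lemma 5 below gives $\mathbb EP^\perp_{\mathcal X_\lambda}w_\lambda=-\lambda\,\partial_\lambda w_\lambda$. Moving the expectation inside the absolute value in $R(\lambda)$ therefore counts two breakpoints each time the margin of $w_\lambda$ passes over a sample. The argument of Lemma 6 bounds this count by $C\sigma^{-1/2}$ per sample, in every dimension. The further factor $\min\{\sqrt d,\sigma^{-1/4}\}$ comes from small zigzags of the empirical path, which disappear from the limiting path.

### 1.3 Conclusion and perspectives

As an illustration, take two Gaussian classes, so that $\mu$ is a point mass at $m\ne0$. Put $\gamma=|m|/\sigma$, and let $\varphi,\Phi$ be the standard normal density and distribution function. Appendix C shows that
$$c(\mu,\sigma)\le2\int_{z_0}^\infty\varphi(z)\Big(1+\sqrt{\frac{\varphi(z)}{\gamma\Phi(z)-\varphi(z)}}\Big)dz,\qquad\text{where }\gamma\Phi(z_0)=\varphi(z_0).\tag{2}$$
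This bound does not depend on the dimension, in line with the experiments of [9]. The large constants of Theorem 3(ii) come from specially designed data.

Some questions are not addressed here. We make no claim for $n<\sigma^{-C_0}$, and our lower bound holds in the limit $n\to\infty$. We compute the mean of $N$ and do not prove its concentration. An unpenalized intercept, or a kernel, would need additional arguments.

## 2 Proof of Theorems 1, 2 and 3(i)

We write one Kac-Rice formula for the breakpoints and another for the solution at a given $\lambda$. The second has a known total mass, because the solution is unique. The ratio of the two integrands turns out to be an average over a determinantal process.

In this section and in Appendix A we assume $n\ge\sigma^{-C_0}$ and write
$$\ell=\ln n,\qquad Q=\ell/\sigma,\qquad\varepsilon=Q^Cn^{-1/4}.$$
Since $\sigma\le2^{-1/2}$, taking $C_0$ large makes $n$ as large and $\varepsilon$ as small as we wish. Note also that $d\le Q^2$.

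### 2.1 The Kac-Rice formula

The optimality conditions are $n\lambda w=\sum_i\alpha_ix_i$. Here $\alpha_i=1$ if $\langle x_i,w\rangle<1$, in which case $i$ is called a *violator*. Further, $\alpha_i=0$ if $\langle x_i,w\rangle>1$, and $\alpha_i\in[0,1]$ on the margin. Taking the inner product with $w$ gives
$$\lambda|\hat w(\lambda)|^2\le1.\tag{3}$$

Fix $w\neq0$ and let $\rho_i$ be the density of $\langle x_i,w\rangle$ at $1$. We write $\mathbb E_w$ for the expectation over the independent variables
$$u_i\sim\mathcal N(\langle\bar x_i,w\rangle,\sigma^2|w|^2),\qquad\hat x_i=\frac w{|w|^2}+P_w^\perp(\bar x_i+\sigma\hat g_i),\quad\hat g_i\sim\mathcal N(0,I).$$
Thus $u_i$ is a copy of the projection $\langle x_i,w\rangle$, and $\hat x_i$ is a copy of $x_i$ conditioned to lie on the margin. For $S\subset[n]$ and $\alpha\in[0,1]^S$, define
$$V=\{i\notin S:u_i<1\},\qquad\tau=\sum_{i\in V}u_i+\sum_{i\in S}\alpha_i,\qquad\lambda=\frac\tau{n|w|^2},\qquad f=P_w^\perp\Big(\sum_{i\in V}\bar x_i+\sum_{i\in S}\alpha_i\hat x_i\Big),$$
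$$\Psi_k(S,\alpha)=\mathbf 1\{V\ne\emptyset,\ \tau>0\}\ \frac{(n\lambda)^{d-k-1}}{|w|}\ \frac{\exp\big(-|f|^2/(2\sigma^2|V|)\big)}{(2\pi\sigma^2|V|)^{(d-1)/2}}.$$
Finally, put $\hat x_S=\{\hat x_i\}_{i\in S}$, $D_S=G(\hat x_S)\prod_{i\in S}\rho_i$ and $P_S^\perp=P^\perp_{\hat x_S}$.

**Lemma 4 (Kac-Rice formulas).** *Let $N'$ count the breakpoints at which there is a violator. Then $N'\le N\le N'+1$ almost surely, and*
$$\mathbb EN'=\int dw\ \mathbb E_w\sum_{|S|<d}\ \sum_{j\notin S}\ \sum_{\alpha_j\in\{0,1\}}D_S\,\rho_j\,|\langle\hat x_j,P_S^\perp w\rangle|\int_{[0,1]^S}\Psi_{|S|}(S\cup\{j\},\alpha)\,d\alpha_S.\tag{4}$$
*For every measurable $h\ge0$,*
$$\mathbb E\int h(\lambda,\hat w(\lambda))\,\mathbf 1\{\text{there is a violator}\}\frac{d\lambda}\lambda=\int dw\ \mathbb E_w\sum_{|S|\le d}D_S\int_{[0,1]^S}\Psi_{|S|}(S,\alpha)\,h(\lambda,w)\,d\alpha.\tag{5}$$
*In (5), $h$ may also depend on the set of samples on the margin, which becomes $\hat x_S$ on the right.*

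The proof is in Appendix A.1.

### 2.2 The rate of breakpoints at finite $n$

We need three facts about the process (1). The first two are standard; see [5] for the first.

**Lemma 5 (Determinantal projections).** *Let $\mathcal X\sim\mathrm{DPP}(\nu)$.*

*(a) $\mathbb EP^\perp_{\mathcal X}=(I+M)^{-1}$.*

*(b) If $\nu=\nu'+\nu''$ and $M'$ is the second moment matrix of $\nu'$, the mean number of points coming from $\nu'$ is $\operatorname{tr}M'(I+M)^{-1}$.*

*(c) For fixed $w$ and $a=P_{\mathcal X}^\perp w$, we have $\mathbb E\langle a,Ma\rangle\le|w|^2\min\{d,\,2\sqrt{\operatorname{tr}M}\}$.*

*Proof.* Adding a unit atom at $y$ to $\nu$ in (1) gives $\det(I+M+yy^\top)=\det(I+M)(1+\mathbb E|P^\perp_{\mathcal X}y|^2)$, which is (a). For (b), differentiate $\ln\det(I+M+tM')$ at $t=0$.

For (c), let $m_1\ge\dots\ge m_d$ be the eigenvalues of $M$, with unit eigenvectors $v_i$, and set $m_{d+1}=0$. For $0\le r\le d$,
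$$\langle a,Ma\rangle\le|w|^2\Big(\sum_{i\le r}m_i|P^\perp_{\mathcal X}v_i|^2+m_{r+1}\Big).$$
By (a), each term of the sum has mean $m_i/(1+m_i)\le1$. Also $m_{r+1}\le\operatorname{tr}M/(r+1)$. Take $r=d$, or $r=\lfloor\sqrt{\operatorname{tr}M}\rfloor$ when this is smaller. ∎

Let $\mathcal A$ be the event that $\max_i\sigma|\hat g_i|\le\ell$ and $\sum_i\sigma^2|\hat g_i|^2\le2n$. Its complement has probability at most $e^{-cd\ell^2}$. For deterministic $\lambda>0$ and $w\ne0$, set
$$Z_n(\lambda,w)=\mathbb E_w\,\mathbf 1_{\mathcal A}\sum_S\frac{D_S}{(n\lambda)^{|S|}},\qquad R_n(\lambda,w)=\frac1{Z_n(\lambda,w)}\,\mathbb E_w\,\mathbf 1_{\mathcal A}\sum_S\frac{D_S}{(n\lambda)^{|S|}}\ \frac2n\sum_{j\notin S}\rho_j|\langle\hat x_j,P_S^\perp w\rangle|.$$

**Lemma 6 (Bound on the rate).**
$$R_n(\lambda,w)\le C\min\{1,|w|\}\,\min\Big\{\Big(\frac{d\lambda|w|}\sigma\Big)^{1/2},\ \frac{(\lambda|w|)^{1/4}}{\sigma^{3/4}}\Big\}.\tag{6}$$
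*In particular, $R_n(\lambda,\hat w(\lambda))\le C\kappa(d,\sigma)\min\{\lambda^{1/8},\lambda^{-1/4}\}$.*

*Proof.* We have
$$\rho_i\le\frac1{\sigma|w|},\qquad\text{and}\qquad\rho_i\le\frac{e^{-1/(8\sigma^2|w|^2)}}{\sigma|w|}\ \text{ if }|w|\le\frac12.\tag{7}$$
Hence $\rho_i\le\bar\rho:=C\min\{1,|w|^2\}/(\sigma|w|)$.

Fix $(\hat g_i)$ in $\mathcal A$. The weights $D_S(n\lambda)^{-|S|}$ are proportional to those of $\mathrm{DPP}(\sum_i\rho_i\delta_{\hat x_i}/(n\lambda))$. Since $|\hat x_i|^2\le|w|^{-2}+2+2\sigma^2|\hat g_i|^2$, its matrix satisfies $\operatorname{tr}M\le C/(\sigma\lambda|w|)$. By Cauchy-Schwarz,
$$\frac1n\sum_j\rho_j|\langle\hat x_j,a\rangle|\le\big(\bar\rho\,\lambda\,\langle a,Ma\rangle\big)^{1/2}.$$
Lemma 5(c) bounds the mean of this quantity uniformly on $\mathcal A$, which gives (6). The last claim follows from (3). ∎

The next proposition says that $\Psi$ hardly depends on the samples on the margin. Let $V_0,\tau_0,\lambda_0,f_0$ be the values of $V,\tau,\lambda,f$ for $S=\emptyset$. They depend only on $(w,u)$. Let $\mathcal B$ be the set of $(w,u)$ such that
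$$|w|\ge1/\ell,\qquad\max_i|u_i|\le3\ell|w|,\qquad\tau_0\ge\sqrt n\,|w|/2,\qquad|f_0|\le2\ell\sqrt{|V_0|}.$$

**Proposition 7 (Comparison of the integrands).**

*(a) On $\mathcal A\cap\mathcal B$, for all $|S|\le d$, $k\le d$ and $\alpha$,*
$$\lambda=(1+O(\varepsilon))\lambda_0,\qquad\Psi_k(S,\alpha)=(1+O(\varepsilon))\,(n\lambda_0)^{-k}\,\Psi_0(\emptyset).$$

*(b) The complement of $\mathcal A\cap\mathcal B$ contributes at most $\varepsilon n$ to (4).*

*(c) Fix $d$, $\sigma$ and a compact set $\mathcal K\subset(0,\infty)\times(\mathbb R^d\setminus\{0\})$. If $h$ is bounded uniformly in $n$ and vanishes outside $\mathcal K$, this complement contributes $o(1)$ to (5).*

The proof is in Appendix A.2.

### 2.3 End of the proof

The function $R_n$ is a ratio of polynomials in $1/\lambda$ of degree at most $d$ with nonnegative coefficients. Hence $R_n(\lambda,w)=(1+O(\varepsilon))R_n(\lambda_0,w)$ on $\mathcal A\cap\mathcal B$.

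Restrict to $\mathcal A\cap\mathcal B$ both the right side of (4) and the right side of (5) with $h=nR_n$. Apply Proposition 7(a) and integrate over $(\hat g_i)$ first. Each restricted expression equals
$$(1+O(\varepsilon))\ n\int dw\ \mathbb E_w\big[\mathbf 1_{\mathcal B}\,\Psi_0(\emptyset)\,Z_n(\lambda_0,w)\,R_n(\lambda_0,w)\big].$$
Proposition 7(b) then gives
$$\frac{\mathbb EN}n\le(1+O(\varepsilon))\,\mathbb E\int R_n(\lambda,\hat w(\lambda))\frac{d\lambda}\lambda+O(\varepsilon).\tag{8}$$
Together with Lemma 6, this proves Theorem 3(i).

Now fix $d$ and $\sigma$. If $(\lambda,\hat w(\lambda))\in\mathcal K$ and $n$ is large, there is a violator, since otherwise $n\lambda|\hat w|^2\le d$. Proposition 7(c) therefore gives the converse bound
$$\frac{\mathbb EN}n\ge(1-O(\varepsilon))\,\mathbb E\int(\mathbf 1_{\mathcal K}R_n)(\lambda,\hat w(\lambda))\frac{d\lambda}\lambda-o(1).\tag{9}$$

For each $\lambda$, the empirical objectives converge pointwise in probability and are $\lambda$-strongly convex. Hence $\hat w(\lambda)\to w_\lambda$ in probability.

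Removing $\mathbf 1_{\mathcal A}$ changes $Z_n$ and $Z_nR_n$ by $o(1)$. Their terms then become averages, over tuples of distinct centers, of functions that are continuous in the centers and in $w\neq0$. Moreover, $\nu_w$ is the limit of $n^{-1}\sum_i\rho_i\,\mathrm{Law}(\hat x_i)$. These terms therefore converge, locally uniformly in $(\lambda,w)$, to the corresponding terms of (1) for $\nu_w/\lambda$.

It follows that $R_n(\lambda,\hat w(\lambda))\to R(\lambda)$ in probability when $w_\lambda\ne0$. When $w_\lambda=0$, the same holds by (6). Lemma 6 allows dominated convergence in (8) and (9). Letting $\mathcal K$ increase gives the limit in Theorem 1.

We have $w_\lambda=0$ exactly when $\mu$ has mean zero. Otherwise the term $\mathcal X_\lambda=\emptyset$ makes $R(\lambda)$ positive. For independent random centers, condition on them and use Theorem 3(i) for domination. This proves Theorem 1.

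For Theorem 2, apply (5) to $h=\chi(\lambda,w)F$. Here $\chi$ is continuous and supported in some $\mathcal K$, and $F$ is a bounded continuous function of the margin set. By Proposition 7(a) and (c), the result changes by $o(1)$ if $F$ is replaced by its average under the weights defining $Z_n(\lambda,w)$. As above, this average converges along the path to $\mathbb EF(\mathcal X_\lambda)$. This proves the theorem for continuous, compactly supported densities of $\lambda$, and these are dense in $L^1$. ∎

## 3 Proof of Theorem 3(ii) for the lower bound

The construction has two parts. A chain of folding constraints makes one coordinate of $w_\lambda$ oscillate about $\sigma^{-1/2}$ times. Such folding goes back to Ben-Tal and Nemirovski [3], and was used for smoothed lower bounds on the simplex method in [10]. This coordinate then drives an $r$-dimensional cloud of samples that stays on the margin, and the cloud multiplies the number of breakpoints by $\sqrt r$.

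### 3.1 The construction

Let $K$ be the largest integer with $K^{11}2^K\sqrt\sigma\le1$. It is of order $\ln(1/\sigma)$, and it is large because $\sigma\le\sigma_0$. Set
$$A_k=\Big(\frac{1-1/K}2\Big)^k,\qquad b_k=6K^2A_k,\qquad B=K^4,\qquad s=2K\sigma,\qquad r=\min\{d-K-2,\lfloor\sigma^{-1/2}\rfloor\}.$$
Then $r\ge\frac12\min\{d,\sigma^{-1/2}\}$ and $2^{-K}/4\le A_K\le K^C\sqrt\sigma$.

Split $\mathbb R^d$ orthogonally as $U_0\oplus U_1\oplus U_2$, where $U_0$ has orthonormal basis $e_*,e_0,\dots,e_K$ and $\dim U_1=r$. Put $\tilde e_0=e_0-4b_0e_*/B$, and $\tilde e_k=e_k$ for $k\ge1$. Let $\tilde\mu$ be the sum of:

- *the chain:* for each $0\le k<K$ and each sign, an atom of mass $2b_0$ at $(1+A_k/2)e_*/B\mp\tilde e_k+e_{k+1}$;
- *the drift:* an atom of mass $B^2$ at $B^{-2}\big(6b_0e_0-\sum_{k=1}^Kb_ke_k\big)$;
- *the cloud:* $4B^2$ times the law of $e_*/B+\sqrt\sigma\,\xi e_K+\zeta/\sqrt r$, restricted to the ball of radius $2K$, where $\xi\in\mathbb R$ and $\zeta\in U_1$ are independent standard Gaussians.

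The restriction removes a fraction at most $e^{-cK^2}$ of the cloud. The total mass is at most $6B^2$.

We apply the definitions of Theorem 1 to $\tilde\mu$, with noise level $s$. The constant $c(\cdot,\cdot)$ is proportional to the total mass, and is invariant under a joint dilation of the centers and the noise. Normalizing the mass and dividing all points by $2K$ therefore gives a law $\mu$ on the unit ball with
$$c(\mu,\sigma)\ge c(\tilde\mu,s)/(6B^2).\tag{10}$$

### 3.2 Oscillation and amplification

Write $w=w_\lambda$, $h=\langle e_*,w\rangle/B$, $z_k=\langle\tilde e_k,w\rangle$ and $\varsigma^2=\sigma z_K^2+s^2|w|^2$. By symmetry, $w\in U_0$.

**Lemma 8 (Oscillation).** *For $\lambda\in[1,2]$ we have $B/2\le|w|\le3B$ and $|h-1|\le\varsigma$. There is a finite union of intervals $\mathcal T\subset[1,2]$ on which $|z_K|\le A_K$, and such that $\int_{\mathcal T}|\partial_\lambda z_K|\,d\lambda\ge1/2$.*

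**Lemma 9 (Amplification).** *Let $\lambda\in\mathcal T$ and $a=P^\perp_{\mathcal X_\lambda}w$. With probability at least $1-2/B^2$,*
$$\int|\langle x,a\rangle|\,\nu_w(dx)\ge K^{-C}\sqrt{r/\sigma}\,\Big(|\langle e_K,a\rangle|-K^C\sqrt{\sigma d}\Big).$$

Both lemmas are proved in Appendix B.

The Hessian of the population hinge risk at $w$ is $H=\int xx^\top\nu_w(dx)$. Differentiating the optimality condition gives $(\lambda I+H)\partial_\lambda w=-w$. By Lemma 5(a), $\mathbb Ea=-\lambda\partial_\lambda w$. Since $|a|\le3B$, Lemma 9 yields
$$R(\lambda)\ge K^{-C}\sqrt{r/\sigma}\,\Big(\lambda|\partial_\lambda z_K|-\frac6B-K^C\sqrt{\sigma d}\Big),\qquad\lambda\in\mathcal T.$$
For $C_0$ large and $\sigma_0$ small, the two error terms add up to at most $1/4$. Integrating against $d\lambda/\lambda$ and using Lemma 8 gives $c(\tilde\mu,s)\ge K^{-C}\sqrt{r/\sigma}$. With (10), this proves Theorem 3(ii). ∎

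## Appendix A. Technical steps of Section 2

### A.1 Proof of Lemma 4

**Description of the breakpoints.** Almost surely, any $d$ samples are linearly independent and no $d+1$ samples lie on an affine hyperplane. The multipliers $\alpha(\lambda)$ are then unique, and hence continuous in $\lambda$.

Call $j$ *critical* at $\lambda$ if $\langle x_j,\hat w(\lambda)\rangle=1$ and $\alpha_j\in\{0,1\}$. By continuity, every breakpoint has a critical index. Put $S=\{i:0<\alpha_i<1\}$ and $T=\{i:\alpha_i=1\}$, and let $X_S$ have columns $x_i$, $i\in S$. Then
$$\hat w(\lambda)=v+\frac q{n\lambda},\qquad v=X_S(X_S^\top X_S)^{-1}\mathbf 1,\qquad q=P^\perp_{x_S}\sum_{i\in T}x_i.\tag{11}$$
Almost surely $\langle x_j,v\rangle\ne1$ for all $S$ and $j\notin S$. A critical index $j$ therefore satisfies
$$\langle x_j,q\rangle\ne0.\tag{12}$$
In particular $|S|<d$, $T\neq\emptyset$, and $(S,T,j)$ determines $\lambda$.

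Two distinct critical indices $j,l$ would force
$$(1-\langle x_j,v\rangle)\langle x_l,q\rangle=(1-\langle x_l,v\rangle)\langle x_j,q\rangle.$$
Given $X_S$, this is a polynomial equation in the other samples. It fails when they are distinct positive multiples of one nonzero vector orthogonal to $X_S$. So it has probability zero, and the critical index is unique.

Conversely, a value $\lambda$ with a critical index $j$ is a breakpoint. If it were not, $\alpha_j$ would be affine near $\lambda$ and attain an endpoint of $[0,1]$ there, so it would be constant. Then (11) and $\langle x_j,\hat w\rangle=1$ would hold on an interval, contradicting (12).

If there is no violator, $\hat w$ is the hard-margin solution and $\alpha$ is $\lambda$ times a fixed vector. The condition $T\ne\emptyset$ then determines $\lambda$. Thus $N\le N'+1$.

**The formulas.** We use Theorems 6.2 and 6.4 of [2] in the following form. Let $Z$ be a $C^1$ Gaussian field from an open subset of $\mathbb R^m$ to $\mathbb R^m$, jointly Gaussian with a vector $x$. Assume that each $Z(t)$ is nondegenerate, and that almost surely $Z$ has no degenerate zero. Then for Borel $F\ge0$,
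$$\mathbb E\sum_{t:Z(t)=0}F(t,x)=\int\mathbb E\big[\,|\det Z'(t)|\,F(t,x)\ \big|\ Z(t)=0\big]\,p_{Z(t)}(0)\,dt.$$
The case of continuous weights implies the Borel case, since both sides are measures in $(t,x)$.

Fix disjoint sets $S$, $\{j\}$ and $V\ne\emptyset$, with $k=|S|<d$, and fix $\alpha_j\in\{0,1\}$. For $w\ne0$, $\alpha_S\in(0,1)^S$ and $\lambda>0$, let
$$Z(w,\alpha_S,\lambda)=\Big(n\lambda w-\sum_{i\in V}x_i-\sum_{i\in S\cup\{j\}}\alpha_ix_i,\ \ (\langle x_i,w\rangle-1)_{i\in S\cup\{j\}}\Big).$$
This Gaussian vector is nondegenerate because $V\neq\emptyset$ and $w\ne0$. A Schur complement gives
$$|\det Z'|=n\,(n\lambda)^{d-k-1}\,G(x_S)\,|\langle x_j,P^\perp_{x_S}w\rangle|.$$
This is nonzero at every zero of $Z$, by the argument for (12). We take for $F$ the indicator that $V$ is the set of violators.

Conditioning on the last $k+1$ equations produces the factors $\rho_i$, and replaces $x_i$ by $\hat x_i$ for $i\in S\cup\{j\}$. The component of the first equation orthogonal to $w$ is then Gaussian with mean $-f$ and covariance $\sigma^2|V|I$. It is independent of the projections $u_i$.

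The component along $w$ is $n\lambda|w|-\tau/|w|$. Integrating over $\lambda$ sets $\lambda=\tau/(n|w|^2)$, removes the conditioning on $\tau$, and leaves a factor $1/(n|w|)$. Summing over $V$, $S$, $j$ and $\alpha_j$ gives (4).

For (5), fix $\lambda$ and omit the index $j$. The Jacobian becomes $(n\lambda)^{d-k}G(x_S)$. Unless $\lambda$ is a breakpoint, a solution with a violator is counted exactly once. Integrating against $d\lambda/\lambda$ as above gives (5). ∎

### A.2 Proof of Proposition 7

**Part (a).** Assume $\mathcal A$, $|w|\ge1/\ell$ and $\max_i|u_i|\le3\ell|w|$. Then $|\hat x_i|\le3\ell$, and for $|S|\le d$,
$$0\le|V_0|-|V|\le d,\qquad|\tau-\tau_0|\le4d\ell|w|,\qquad|f-f_0|\le4d\ell.\tag{13}$$
On $\mathcal B$ we also have $|V_0|\ge\tau_0\ge\sqrt n/(2\ell)$. So $\tau/\tau_0$ and $|V|/|V_0|$ are both $1+O(Q^Cn^{-1/2})$. The Gaussian exponents differ by at most $Q^C|V_0|^{-1/2}$. This proves (a).

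**Part (b).** *Step 1: irregular terms.* Call a term of (4) *regular* if
$$1/\ell\le|w|\le e^{d\ell^2},\qquad\mathcal A\text{ holds},\qquad|f|\le\ell\sqrt{|V|},\qquad\max_i|u_i|\le3\ell|w|.\tag{14}$$
We bound the integrand using (7), the inequality $n\lambda\le n/|w|^2$, and
$$G(\hat x_S)\,|\langle\hat x_j,P_S^\perp w\rangle|\le|w|\,(1+\max_i|\hat x_i|)^{2d}.$$
The event $\{V\ne\emptyset,\tau>0\}$ requires some $u_i\in(1-n,1)$, so its probability is at most $n^2/(\sigma|w|)$.

After summation and expectation, the integrand is therefore at most $n^{Cd}|w|^{-d-1}$ for $|w|\ge1/2$. For $|w|\le1/2$ it is at most $(n/|w|)^{Cd}e^{-d/(8|w|^2)}$. Hence the values of $w$ excluded by (14) contribute at most $n^{Cd}e^{-cd\ell^2}$.

For the remaining $w$, the same bounds without the probability factor integrate to at most $n^{Cd}$. The failure of any other condition in (14) brings a factor $e^{-cd\ell^2}$. For the condition on $f$, this factor comes from $\Psi$. For the other two, it comes from Gaussian tails and Cauchy-Schwarz. Irregular terms thus contribute at most $n^{Cd}e^{-cd\ell^2}\le1$.

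By (13), regular terms with $\tau\ge\sqrt n|w|$ lie in $\mathcal A\cap\mathcal B$. It remains to bound those with $\tau<\sqrt n|w|$. For this we drop the last condition in (14).

*Step 2: very small $\tau$.* Let $\delta=Q^{-2}/4$. Fix $w$, $(\hat x_i)$, $\alpha$ and the set $V$, which fixes $f$. Put $y=\sum_{i\in V}(1-u_i)$, so that $\tau=|V|+\sum_{S\cup\{j\}}\alpha_i-y$. The density of $y$ is proportional to
$$\psi(y)=y^{|V|-1}\int\exp\Big(-\frac{|yv-\bar y|^2}{2\sigma^2|w|^2}\Big)dv,$$
where $v$ ranges over the unit simplex and $\bar y_i=1-\langle\bar x_i,w\rangle\le1+|w|$. If $0<\tau\le\delta$, then $y\ge|V|/2$, and
$$\frac{\psi(y-\delta)}{\psi(y)}\ge\Big(1-\frac{2\delta}{|V|}\Big)^{|V|-1}\exp\Big(-\frac{\delta(1+|w|)}{\sigma^2|w|^2}\Big)\ge\frac14.$$
For $k<d$, the weight $\Psi_k$ is nondecreasing in $\tau$. The range $0<\tau\le\delta$ therefore contributes at most four times as much as the range $\delta<\tau\le2\delta$. So it suffices to treat $\delta\le\tau\le\sqrt n|w|$.

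*Step 3: the remaining range.* Put $t=\min\{\tau,|w|\}$ and $\theta=t/(|w|n^{1/4})$. We have
$$|\langle\hat x_j,P_S^\perp w\rangle|\le\theta|w|+|w|\,|P_S^\perp\hat x_j|^2/\theta.$$
With $k=|S|$ and $S'=S\cup\{j\}$, the corresponding term of (4) is therefore at most
$$n^{-1/4}\,t\rho_j\,D_S\,\Psi_k(S',\alpha)\ +\ n^{1/4}\,\frac\tau t\,D_{S'}\,\Psi_{k+1}(S',\alpha).\tag{15}$$
We compare each part with the integrand of (5).

For the first part, let $\eta=tQ^{-C}$. On $[1-\eta,1+\eta]$, the density of $u_j$ is at least $\rho_j/2$.

- If $\alpha_j=0$, then $\Psi_k(S',\alpha)=\Psi_k(S,\alpha_S)$ whenever $u_j>1$.
- If $\alpha_j=1$, we drop the regularity conditions involving $\hat g_j$ and average over $\hat g_j$. By Gaussian convolution, this gives exactly the Gaussian factor of $\Psi_k(S,\alpha_S)$ with $j$ as an additional violator. For $u_j\in(1-\eta,1)$, the powers of $\lambda$ differ by a factor of at most $2$.

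In both cases, the first part of (15) is bounded in mean by $Q^Cn^{-1/4}D_S\Psi_k(S,\alpha_S)$. There are at most $2n$ choices of $(j,\alpha_j)$.

For the second part, note that $\tau/t\le\sqrt n$. Since $\tau\ge\delta$, $|f|\le\ell\sqrt{|V|}$ and $|\hat x_j|\le3\ell$, moving $\alpha_j$ by at most $Q^{-C}$ changes $\Psi_{k+1}$ by a factor of at most $2$. This part is therefore at most
$$Q^Cn^{3/4}\,D_{S'}\int_0^1\Psi_{k+1}(S',\alpha)\,d\alpha_j.$$
Each set $S'$ arises at most $2d$ times.

All the terms used in these comparisons satisfy $|\ln\lambda|\le Q^C$. The total is thus at most $Q^Cn^{3/4}$ times the right side of (5) for $h=\mathbf 1\{|\ln\lambda|\le Q^C\}$. The left side of (5) is then at most $2Q^C$. This proves (b).

**Part (c).** On $\mathcal K$, the quantity $\tau=n\lambda|w|^2$ is of order $n$. The bounds of Step 1 show that the irregular terms of (5) contribute $o(1)$. The regular terms lie in $\mathcal A\cap\mathcal B$ by (13). ∎

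## Appendix B. Technical steps of Section 3

### B.1 Proof of Lemma 8

At the optimum, $\lambda w$ equals the integral of $x\,\mathbf 1\{\langle x,w\rangle<1\}$ against $\tilde\mu*\mathcal N(0,s^2I)$. As in (3), $\lambda|w|^2\le6B^2$, so $|w|\le3B$. The noise contributes a vector of norm at most $6B^2s$ to this integral. Also $w\ne0$, since $\tilde\mu$ has nonzero mean.

Let $q=\Phi((1-h)/\varsigma)$ be the violating fraction of the unrestricted cloud. The component along $e_*$ reads $\lambda B^2h=4B^2q+O(K^4)$. We have $q\le1/2$ if $h\ge1$, and $q\ge1/2$ if $h\le1$. In both cases it follows that $q\in[1/5,3/5]$. Hence $|h-1|\le\varsigma\le4B\sqrt\sigma$, and $|w|\ge B/2$.

The violating masses of the chain are
$$F_k^\pm=2b_0\,\Phi\Big(\frac{\pm z_k-z_{k+1}+1-(1+A_k/2)h}{s|w|}\Big).$$
Put $F_k=F_k^++F_k^-$ and $\Delta_k=F_k^+-F_k^-$, with $F_K=\Delta_K=0$. Then $\Delta_kz_k\ge0$ and $|\Delta_k|\le F_k$.

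Let $\eta=K^9\sqrt\sigma$, which is at most $A_K/(4K)$. The drift atom is a violator except with probability at most $e^{-1/\sigma}$. The cloud contributes at most $4B^2\sqrt\sigma$ along $e_K$. The other components of the optimality condition therefore give
$$|\lambda z_0+\Delta_0-(6-4\lambda)b_0|\le\eta,\qquad|\lambda z_k+\Delta_k+b_k-F_{k-1}|\le\eta\quad(1\le k\le K).\tag{16}$$
For $k<K$, the formula for $F_k^\pm$ gives
$$z_{k+1}\ge|z_k|-\tfrac12A_k+\eta\ \Rightarrow\ F_k\le\eta,\qquad z_{k+1}\le|z_k|-\tfrac12A_k-\eta\ \Rightarrow\ F_k\ge b_0.\tag{17}$$

*A bound on $F_k$.* We claim that for $A\ge A_K$, the inequality $|z_k|\le A$ implies
$$F_k\le3(K-k)A+\sum_{l>k}b_l.$$
This is clear for $k=K$, and we proceed by backward induction.

- If $z_{k+1}>A$, then $F_k\le\eta$ by (17).
- If $z_{k+1}\le0$, then $F_k\le b_{k+1}+\eta$ by (16).
- Otherwise, (16) gives $F_k\le2A+\eta+b_{k+1}+F_{k+1}$, and the induction hypothesis applies.

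Since $\sum_{l>k}b_l\le(1-1/K)b_k=b_k-6KA_k$, we obtain
$$|z_k|\le A_k\ \Rightarrow\ F_k\le b_k-6A_k.\tag{18}$$

*Folding.* Let $k<K$. If $|z_k|=A_k$, then (17) and (18) give $z_{k+1}\ge A_k/2-\eta\ge A_{k+1}$.

If $z_k=0$, we claim that $z_{k+1}\le-A_{k+1}$. Otherwise $F_k\le\eta$ by (17), so (16) gives $\lambda z_{k+1}+\Delta_{k+1}\le-b_{k+1}+2\eta$. This forces $-A_{k+1}<z_{k+1}<0$. But (18) then bounds the left side from below by $-b_{k+1}+4A_{k+1}$, a contradiction.

Call an interval a *$k$-sweep* if $|z_k|\le A_k$ on it and $z_k$ takes the values $A_k$ and $-A_k$ at its two ends. By (16) and (18), $z_0>A_0$ at $\lambda=1$ and $z_0<-A_0$ at $\lambda=2$. So $[1,2]$ contains a $0$-sweep.

By the two folding properties and the intermediate value theorem, every $k$-sweep with $k<K$ contains two $(k+1)$-sweeps with disjoint interiors. Let $\mathcal T$ be the union of the resulting $2^K$ sweeps of level $K$. The variation of $z_K$ on $\mathcal T$ is at least $2^{K+1}A_K\ge1/2$. ∎

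### B.2 Proof of Lemma 9

Write $a=a_0+a_1+a_2$ with $a_i\in U_i$. Split $\nu_w=\nu_{\rm c}+\nu_{\rm o}$ into the parts coming from the cloud and from the atoms.

*Step 1: the cloud on the margin.* Without the restriction to the ball, $\nu_{\rm c}$ would be $\rho\,\mathsf G$, where $\mathsf G$ is a Gaussian law and
$$\rho=\frac{4B^2}\varsigma\,\varphi\Big(\frac{1-h}\varsigma\Big)\ge\frac{K^{-C}}\sigma.$$
Here we used Lemma 8 and $|z_K|\le A_K$. With the restriction, $\nu_{\rm c}=\rho\,\psi\,\mathsf G$, where $0\le\psi\le1$ and $\int(1-\psi)\,d\mathsf G\le e^{-cK^2}$.

Under $\mathsf G$, the components in $U_0,U_1,U_2$ are independent. The last two are centered, with covariances $\beta^2I$ and $s^2I$, where $\beta^2=1/r+s^2$. The first has a covariance $\Sigma$ given by
$$\langle v,\Sigma v\rangle=\min_{t\in\mathbb R}\Big[\sigma(\langle e_K,v\rangle-tz_K)^2+s^2|v-tw|^2\Big].$$
Take $v=a_0$, so that $|v|\le|w|$. Use the first term when $|t|A_K\le|\langle e_K,a\rangle|/2$, and the second term otherwise. This gives
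$$|\Sigma^{1/2}a_0|\ge K^{-C}\sqrt\sigma\,|\langle e_K,a\rangle|-K^C\sigma.\tag{19}$$
A Gaussian variable exceeds half its standard deviation in absolute value with probability at least $1/2$. Hence
$$\int|\langle x,a\rangle|\,\nu_{\rm c}(dx)\ge c\rho\max\{|\Sigma^{1/2}a_0|,\ \beta|a_1|\}.\tag{20}$$
If $r\le K^C$, then (19) and (20) prove the lemma. Otherwise it is enough to show that, with the stated probability,
$$\beta|a_1|\ge K^{-C}\sqrt r\,\big(|\Sigma^{1/2}a_0|-K^C\sigma\sqrt d\big).\tag{21}$$

*Step 2: the number of cloud points.* Let $t$ and $t_{\rm o}$ be the numbers of points of $\mathcal X_\lambda$ coming from $\nu_{\rm c}$ and $\nu_{\rm o}$. Counting dimensions gives
$$(r-t)_+\le\operatorname{tr}(P_{U_1}P^\perp_{\mathcal X_\lambda})+t_{\rm o},$$
where $P_{U_1}$ is the projection on $U_1$.

By symmetry, the second moment matrices of $\nu_{\rm c}/\lambda$ and $\nu_{\rm o}/\lambda$ are block diagonal. On $U_1$, the first is at least $c\rho/r$ times the identity. By Lemma 5(a), the trace above has mean at most $Cr^2/\rho\le K^C$.

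The mass of $\nu_{\rm o}$ is at most $K^C/s$. Lemma 5(b) therefore gives $\mathbb Et_{\rm o}\le\dim U_0+K^Cds\le K^C$. By Markov's inequality, there is an integer $q\le K^C$ such that $t\ge r-q$ with probability at least $1-1/B^2$.

Put $j=K^2+q+1$. By Step 1 we may assume $r\ge2j$.

*Step 3: independent points.* Suppose first that $t\ge r-q$ points are drawn independently from $\mathsf G$. Any vector $a$ orthogonal to all of them satisfies
$$\langle\bar y,a_0\rangle\mathbf 1+\Gamma_0^\top\Sigma^{1/2}a_0+\beta\,\Gamma_1^\top a_1+s\,\Gamma_2^\top a_2=0\quad\text{in }\mathbb R^t.\tag{22}$$
Here $\bar y$ is the mean of $\mathsf G$, and the $\Gamma_i$ are independent standard Gaussian matrices.

We use a theorem of Szarek [17]: for $j\le r/2$, the $j$ smallest singular values of an $r\times r$ standard Gaussian matrix are at most $Cj/\sqrt r$, with probability at least $1-Ce^{-cj^2}$.

Restrict $\Gamma_1$ to $\mathbf 1^\perp$. Make it square by deleting columns, or by adding at most $q+1$ independent ones. Intersect the resulting $j$-dimensional singular subspace with the original coordinates. This produces a subspace $\mathcal W\subset\mathbf 1^\perp$ of dimension $K^2$, independent of $\Gamma_0$ and $\Gamma_2$, such that
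$$\|P_{\mathcal W}\Gamma_1^\top\|\le Cj/\sqrt r.$$

The singular values of an $m\times k$ standard Gaussian matrix with $m\ge k$ lie within $\sqrt k+x$ of $\sqrt m$, with probability at least $1-2e^{-x^2/2}$ [4]. Since $\dim U_0=K+2$, it follows that, outside an event of probability $e^{-cK^2}$,
$$|P_{\mathcal W}\Gamma_0^\top v|\ge|v|\ \text{ for all }v\in U_0,\qquad\|P_{\mathcal W}\Gamma_2^\top\|\le2(\sqrt d+K).$$
Projecting (22) on $\mathcal W$ now proves (21). It holds simultaneously for all $a$ orthogonal to the points with $|a|\le3B$, with failure probability at most $e^{-cK^2}$.

*Step 4: the determinantal weight.* Condition on $t$ and on the points coming from $\nu_{\rm o}$, and let $P$ be the projection orthogonal to those points. The matrix $X$ of cloud points then has density proportional to $Y\prod_i\psi(x_i)$ with respect to $\mathsf G^{\otimes t}$, where $Y=\det(X^\top PX)$.

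By Cauchy-Binet, $Y$ is a sum of squared determinants of $t\times t$ matrices with independent, identically distributed Gaussian columns. Whiten the columns of such a matrix and rotate their mean onto the first axis. Its squared determinant is then a constant times a product of independent variables $\chi^2_1,\dots,\chi^2_{t-1}$ and one noncentral $\chi^2_t$. Its second moment is therefore at most $3t(t+1)/2$ times its squared mean. This extends to degenerate covariances by continuity.

By the triangle inequality, $\|Y\|_{L^2}\le2t\,\mathbb EY$. Since $t\le d\le e^{CK}$, Cauchy-Schwarz gives $\mathbb E[Y\prod_i\psi(x_i)]\ge\mathbb EY/2$. It also shows that the failure event of Step 3 has probability at most $4d\,e^{-cK^2}\le1/B^2$ under the weighted law. Together with Step 2, this proves (21). ∎

## Appendix C. Two Gaussian classes

We prove (2). By symmetry, $w=w_\lambda$ is a positive multiple of $m$. Put $b=1/(\sigma|w|)$ and $z=b-\gamma$. The measure $\nu_w$ has mass $b\varphi(z)$, and the optimality condition is $\lambda|w|=\sigma(\gamma\Phi(z)-\varphi(z))$. As $\lambda$ increases from $0$ to $\infty$, $z$ increases from $z_0$ to $\infty$.

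Let $a=P^\perp_{\mathcal X_\lambda}w$ and $\omega=|a|^2/|w|^2$. For $x$ drawn from $\nu_w$ normalized, $\langle x,a\rangle$ is Gaussian with mean $\omega$ and variance $\omega(1-\omega)/b^2$. With $\bar\omega=\mathbb E\omega$, Jensen's inequality gives
$$R(\lambda)\le2\varphi(z)\Big(b\bar\omega+\sqrt{\bar\omega(1-\bar\omega)}\Big).$$
By Lemma 5(a),
$$\bar\omega\,\frac{d\lambda}\lambda=\frac{dz}b,\qquad(1-\bar\omega)\,\frac{d\lambda}\lambda=d\ln(\lambda|w|)=\frac{b\,\varphi(z)\,dz}{\gamma\Phi(z)-\varphi(z)}.$$
Substituting these two identities gives (2). ∎

## References

Entries [1] and [8] are background on the Kac-Rice formula and on approximate regularization paths.

[1] R. J. Adler and J. E. Taylor. *Random Fields and Geometry*. Springer, 2007.

[2] J.-M. Azaïs and M. Wschebor. *Level Sets and Extrema of Random Processes and Fields*. Wiley, 2009.

[3] A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Math. Oper. Res.* 26, 2001.

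[4] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. I, 2001.

[5] M. Dereziński, F. Liang and M. W. Mahoney. Exact expressions for double descent and implicit regularization via surrogate random design. *NeurIPS*, 2020.

[6] B. Gärtner, M. Jaggi and C. Maria. An exponential lower bound on the complexity of regularization paths. *J. Comput. Geom.* 3, 2012.

[7] R. Ge and T. Ma. On the optimization landscape of tensor decompositions. *NeurIPS*, 2017.

[8] J. Giesen, M. Jaggi and S. Laue. Approximating parameterized convex optimization problems. *ESA*, 2010.

[9] T. Hastie, S. Rosset, R. Tibshirani and J. Zhu. The entire regularization path for the support vector machine. *J. Mach. Learn. Res.* 5, 2004.

[10] S. Huiberts, Y. T. Lee and X. Zhang. Upper and lower bounds on the smoothed complexity of the simplex method. *STOC*, 2023.

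[11] R. Koenker and G. Bassett. Regression quantiles. *Econometrica* 46, 1978.

[12] Y. Li and Y. Singer. The well tempered Lasso. arXiv:1806.03190, 2018.

[13] A. Maillard, G. Ben Arous and G. Biroli. Landscape complexity for the empirical risk of generalized linear models. *Mathematical and Scientific Machine Learning*, 2020.

[14] S. Portnoy. Asymptotic behavior of the number of regression quantile breakpoints. *SIAM J. Sci. Statist. Comput.* 12, 1991.

[15] D. Sharma. Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887, 2026.

[16] D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *J. ACM* 51, 2004.

[17] S. J. Szarek. Condition numbers of random matrices. *J. Complexity* 7, 1991.

[18] P. Wang, M. Díaz and L. Jiang. Benign population landscapes do not transfer to empirical risk minimization in nonsmooth optimization. arXiv:2611.01384, 2026.
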